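# Gradient Dominance and Regularity Conditions for Neural Networks of Arbitrary Width and Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast local convergence in neural network training is often explained by two properties of the loss: gradient dominance and the regularity condition. Zhou and Liang studied both near the global minimizers of linear, linear residual and one-hidden-layer networks whose weight and data matrices are all square. We remove every restriction on the widths, the sample size and the inputs, provided that the labels avoid an algebraic hypersurface. Our main result concerns one-hidden-layer networks with a piecewise affine activation such as ReLU. For these, gradient dominance holds near *every critical point*, including minimizers with positive loss, saddle points and points of nondifferentiability. We also prove regularity inequalities with no restriction on the direction. The depth in the main result is optimal: with two or more hidden ReLU layers, gradient dominance can fail at a global minimizer for an open set of data.

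## 1 Introduction

Neural networks are trained by first-order methods on nonconvex losses whose critical points are rarely isolated. Strong convexity is therefore unavailable even locally, and two weaker landscape properties are used in its place.

The first is the *gradient dominance condition*. A function $\varphi$ satisfies it at $\theta^*$ if, for some $\lambda>0$ and all $\theta$ near $\theta^*$,
$$|\varphi(\theta)-\varphi(\theta^*)|\le\lambda\|\nabla\varphi(\theta)\|^2. \tag{1}$$
This is the Łojasiewicz inequality with exponent $1/2$, and it leads to linear convergence rates (Karimi et al., 2016).

The second is the *regularity condition* (Candès et al., 2015). It asks for $\alpha,\beta>0$ such that
$$\langle\nabla\varphi(\theta),\theta-\bar\theta\rangle\ge\alpha\|\nabla\varphi(\theta)\|^2+\beta\|\theta-\bar\theta\|^2, \tag{2}$$
where $\bar\theta$ is a minimizer. A short gradient step then contracts the distance to $\bar\theta$.

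Zhou and Liang (2017) proved (1) near full-rank global minimizers of three types of networks, and (2) along a cone of directions. They take all weight matrices to be $d\times d$ and use exactly $d$ samples, with invertible data matrices. In that setting the network fits the data exactly and the Jacobian of its output is surjective, which is what yields (1).

Surjectivity is impossible when there are more samples than parameters. It also fails at every differentiable critical point of the square loss with a nonzero residual. This paper shows that gradient dominance survives without it.

### 1.1 Our Contributions

**Structure of critical points:** We prove that least squares with an *arbitrary quadratic map* has the Morse–Bott property at all critical points, for generic targets (Proposition 3). We apply this to each activation pattern of a one-hidden-layer network.

**Gradient dominance condition:** For one hidden layer and generic labels, (1) holds at every critical point, for all widths, sample sizes and inputs, with or without weight decay (Theorem 2). Every bounded gradient flow therefore converges exponentially fast. Zhou and Liang asked whether their results extend to deep nonlinear networks. At this level of generality the answer is negative, already at global minimizers of networks with two hidden layers (Theorem 3).

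**Regularity condition:** By letting the reference minimizer depend on the point, we obtain inequalities in a full neighborhood (Theorems 4 and 5). For nonlinear networks this includes minimizers on a kink of the activation.

We also treat linear and linear residual networks of arbitrary widths. That part is a modest extension of known results. Unlike those of Zhou and Liang, our constants are not explicit, and our nonlinear results are limited to piecewise affine activations.

### 1.2 Related Work

**Gradient dominance for nonconvex problems:** At a minimizer of a smooth function, (1) is equivalent to the Morse–Bott property (Rebjock and Boumal, 2025). Semialgebraic functions satisfy a Łojasiewicz inequality with some unspecified exponent (Bolte et al., 2007). We borrow from that work the idea of projecting subgradients onto strata.

Nondegeneracy is known after adding a generic linear term (Drusvyatskiy et al., 2016) or a generic diagonal quadratic term (Bottman et al., 2023). These perturbations isolate the critical points. We perturb only the labels, which preserves all symmetries and redundancies of the network. Proposition 3 is similar in spirit to generic strict complementarity in semidefinite programming (Alizadeh et al., 1997). Ouyang et al. (2024) use strict complementarity to compute exponents under the Hadamard parametrization.

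**Linear networks:** Hardt and Ma (2017) proved gradient dominance for residual networks near the identity. Josz and Ouyang (2026) obtain exponent $1/2$ at the global minimizers of underparametrized matrix factorization and of sufficiently wide linear networks with generic data. For depth-$l$ matrix factorization, Elhishi et al. (2026) find the worst-case exponent $1-1/(2l)$, and the exponent $1/2$ when the target rank equals the smallest width. Chen et al. (2025) prove an error bound at all critical points under weight decay.

**Nonlinear networks:** Gradient dominance is known for heavily overparameterized networks (Du et al., 2019; Liu et al., 2022), and along training trajectories for orthogonal or weakly correlated inputs (Boursier et al., 2022; Dana et al., 2025). Closest to our work, Sard's theorem gives it at the zero-loss minimizers of smooth models for almost all labels (Cooper, 2021; Josz and Ouyang, 2026, Proposition 3.4). These results concern exact fits. In the other direction, Safran et al. (2021) show that it fails for the population loss of an overparameterized ReLU student with a noiseless teacher.

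## 2 Preliminaries of Three Neural Networks

The $m$ columns of $X$ and $Y$ are the inputs and the labels. All norms are Euclidean or Frobenius. A statement holds for *generic* $Y$ if it holds outside the zero set of a nonzero polynomial in $Y$, which may depend on $X$ and on the model. Such a statement holds almost surely after adding label noise with a density.

A smooth function $\varphi$ is *Morse–Bott* at a critical point $\theta^*$ if some smooth submanifold $\mathcal M\ni\theta^*$ consists of critical points and has tangent space $\ker\nabla^2\varphi(\theta^*)$ at $\theta^*$. The following consequence is standard.

**Lemma 1.** *If $\varphi$ is Morse–Bott at $\theta^*$, then (1) holds at $\theta^*$ and all nearby critical points lie on $\mathcal M$. If $\theta^*$ is also a local minimizer, then (2) holds near $\theta^*$, with $\bar\theta$ the point of $\mathcal M$ nearest to $\theta$.*

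All proofs are in the supplementary materials.

### 2.1 Linear Neural Networks

For $W_k\in\mathbb R^{d_k\times d_{k-1}}$, let
$$h(W)=\tfrac12\|W_l\cdots W_1X-Y\|^2 .$$

**Proposition 1.** *For all widths, every $X$ and generic $Y$, the loss $h$ is Morse–Bott at every global minimizer.*

### 2.2 Linear Residual Neural Networks

Let
$$f(A)=\tfrac12\|(I+A_{lr}\cdots A_{l1})\cdots(I+A_{1r}\cdots A_{11})X-Y\|^2 .$$
Each product $A_{kr}\cdots A_{k1}$ is $d\times d$, and its inner widths are arbitrary.

**Proposition 2.** *For all widths, every $X$ and generic $Y$, the loss $f$ is Morse–Bott at every global minimizer.*

### 2.3 Nonlinear Neural Networks with One Hidden Layer

Let $\sigma:\mathbb R\to\mathbb R$ be continuous and piecewise affine, with finitely many breakpoints. For $W_1\in\mathbb R^{d_1\times d_0}$, $W_2\in\mathbb R^{d_2\times d_1}$ and a fixed $\mu\ge0$, let
$$g(W)=\tfrac12\|W_2\sigma(W_1X)-Y\|^2+\tfrac\mu2\|W\|^2 .$$
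The plain square loss is the case $\mu=0$. We write $\partial g$ for the Clarke subdifferential and call $W$ critical if $0\in\partial g(W)$.

Partition $\mathbb R$ into the breakpoints of $\sigma$ and the complementary open intervals. A *cell* is a nonempty set of parameters obtained by prescribing one of these pieces for each preactivation, that is, for each entry of $W_1X$ (compare Laurent and von Brecht, 2018). There are finitely many cells, and each is convex and open in its affine hull.

On the closure of a cell $S$, the output $W_2\sigma(W_1X)$ agrees with a polynomial map $F_S$ of degree at most two. Substituting $F_S$ for the output defines a polynomial $g_S$ on the affine hull of $S$. The gradient $\nabla g_S$ is taken within that hull.

**Lemma 2.** *If $W\in S$ and $\xi\in\partial g(W)$, then the orthogonal projection of $\xi$ onto the directions parallel to $S$ is $\nabla g_S(W)$.*

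The next result is the main tool of the paper.

**Proposition 3.** *Let $F:\mathbb R^p\to\mathbb R^n$ and $R:\mathbb R^p\to\mathbb R$ be polynomial maps of degree at most two. For generic $y$, the function*
$$\varphi(\theta)=\tfrac12\|F(\theta)-y\|^2+R(\theta)$$
*is Morse–Bott at every critical point.*

The Jacobian of $F$ need not be surjective or of locally constant rank. The proof uses instead that, once the residual is fixed, the stationarity equation is affine in $\theta$.

Proposition 3 also applies to phase retrieval, blind deconvolution, matrix completion and matrix sensing with generic measurements, at any search rank. In particular, it gives exponent $1/2$ in the generic case of underparametrized matrix sensing, an entry left open in Table 1 of Josz and Ouyang (2026).

We call $(X,Y)$ *nondegenerate* if, for every cell $S$, the function $g_S$ is Morse–Bott at all its critical points in the affine hull of $S$.

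**Proposition 4.** *Fix the widths, $\sigma$, $\mu$ and $X$.*

*(a) The pair $(X,Y)$ is nondegenerate for generic $Y$.*

*(b) Suppose that $d_2=1$, that $\sigma(x)=\max\{x,ax\}$ with $a<1$, and that $Y$ has no zero entry. Then $(X\operatorname{diag}(c),Y)$ is nondegenerate for almost every $c\in(0,\infty)^m$.*

Part (b) covers fixed labels such as $\pm1$, after an arbitrarily small random rescaling of the inputs.

## 3 Gradient Dominance Condition

### 3.1 Linear and Linear Residual Neural Networks

**Theorem 1.** *Consider $h$ or $f$ with arbitrary widths, arbitrary $X$ and generic $Y$. Then (1) holds at every global minimizer.*

No rank condition is placed on the minimizer. The theorem does not extend to all critical points. If $l\ge3$ and $YX^\top\ne0$, then along a suitable ray from the origin $|h-h(0)|$ has order $t^l$, while $\|\nabla h\|^2=O(t^{2l-2})$.

### 3.2 Nonlinear Neural Networks with One Hidden Layer

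**Theorem 2 (main result).** *Consider $g$ with arbitrary $d_0,d_1,d_2,m$, arbitrary $X$ and any $\mu\ge0$. Suppose that $(X,Y)$ is nondegenerate, as is the case for generic $Y$. Then for every $W^*$ there are $\lambda,\epsilon>0$ such that*
$$|g(W)-g(W^*)|\le\lambda\|\xi\|^2\qquad\text{whenever }\|W-W^*\|<\epsilon\text{ and }\xi\in\partial g(W). \tag{3}$$
*In particular, all critical points sufficiently close to a global minimizer are global minimizers.*

Theorem 3 of Zhou and Liang (2017) treats global minimizers with $d_0=d_1=d_2=m$ and $\mu=0$. It requires an activation onto $\mathbb R$, which excludes ReLU. Theorem 2 allows the network to be too small to fit the data, or so large that most neurons are redundant.

The proof for generic labels uses only that the preactivations are affine in the parameters and that the output is quadratic on each cell. It therefore also covers biases and weight sharing.

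Some labels must be excluded. Take one ReLU neuron with $X=1$, $Y=0$ and $\mu=0$. At $W_1=W_2=t>0$ we have $g=t^4/2$ and $\|\nabla g\|^2=2t^6$.

**Corollary 1.** *Let $(X,Y)$ be nondegenerate. Let $W(t)$, $t\ge0$, be a bounded, locally absolutely continuous curve with $\dot W\in-\partial g(W)$ almost everywhere. Then there are a critical point $W^*$ and $C,c>0$ such that $\|W(t)-W^*\|\le Ce^{-ct}$. If $\mu>0$, boundedness holds from every initialization.*

### 3.3 Deep Nonlinear Neural Networks

The restriction to one hidden layer cannot be lifted, even at global minimizers and even if the inputs are generic too.

**Theorem 3.** *Consider the square loss $\hat g$ of a bias-free ReLU network with two inputs, one output and $L\ge2$ hidden layers. Let the first two hidden widths be $14$ and $2$, and any further ones be $1$. For a nonempty open set of data $(X,Y)\in\mathbb R^{2\times44}\times\mathbb R^{1\times44}$, there is a continuous curve $W(\tau)$ such that $W(0)$ is a global minimizer and, for small $\tau>0$,*
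$$\hat g(W(\tau))-\min\hat g=O(\tau^3),\qquad \operatorname{dist}(W(\tau),\operatorname{argmin}\hat g)\ge\tau/100 .$$
*Consequently, $\hat g$ does not satisfy (3) at $W(0)$ for any $\lambda,\epsilon>0$.*

## 4 Regularity Condition

If minimizers are not isolated, (2) cannot hold in a full neighborhood with $\bar\theta$ fixed, because its left side vanishes at the other minimizers. Zhou and Liang restrict the direction of $\theta-\bar\theta$. We allow all directions and let $\bar\theta$ depend on $\theta$.

### 4.1 Linear and Linear Residual Neural Networks

**Theorem 4.** *Consider $h$ or $f$ with arbitrary widths, arbitrary $X$ and generic $Y$. Every global minimizer has a neighborhood and constants $\alpha,\beta>0$ such that (2) holds throughout the neighborhood, with $\bar\theta$ the nearest global minimizer.*

### 4.2 Nonlinear Neural Networks with One Hidden Layer

**Theorem 5.** *Let $(X,Y)$ be nondegenerate and let $W^*$ be a local minimizer of $g$. There is $\beta>0$ with the following property. For every $W$ near $W^*$, there is a local minimizer $\bar W$ with $g(\bar W)=g(W^*)$ such that, for all $\xi\in\partial g(W)$,*
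$$\langle\xi,W-\bar W\rangle\ \ge\ \tfrac12\big(g(W)-g(W^*)\big)\ \ge\ 2\beta\|W-\bar W\|^2. \tag{4}$$
*If $g(W^*)=0$, then for some $\alpha>0$ independent of $W$ we also have*
$$\langle\xi,W-\bar W\rangle\ge\alpha\|\xi\|^2+\beta\|W-\bar W\|^2. \tag{5}$$

The first inequality in (4) is a nonsmooth variant of the aiming condition of Liu et al. (2023), although $\bar W$ need not be the nearest minimizer. The term $\alpha\|\xi\|^2$ cannot in general be kept at a kink with positive loss, since there $W-\bar W$ tends to zero while $\xi$ need not. If $W^*$ lies in an open cell, Lemma 1 gives (5) at any loss level, with $\bar W$ the nearest local minimizer.

## 5 Conclusion

For generic labels, gradient dominance in one-hidden-layer piecewise affine networks requires neither overparameterization nor an exact fit, and it holds at every critical point. A second hidden ReLU layer can destroy it on an open set of data. Two questions remain. How does $\lambda$ depend on the size of the label noise? What is the worst Łojasiewicz exponent that persists on an open set of data at a given depth?

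## References

- Alizadeh, F., Haeberly, J.-P., and Overton, M. (1997). Complementarity and nondegeneracy in semidefinite programming. *Math. Program.* 77.
- Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.
- Bolte, J., Daniilidis, A., Lewis, A., and Shiota, M. (2007). Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18.
- Bottman, N., Cooper, Y., and Lerario, A. (2023). How regularization affects the geometry of loss functions. arXiv:2307.15744.
- Boursier, E., Pillaud-Vivien, L., and Flammarion, N. (2022). Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. arXiv:2206.00939.
- Candès, E., Li, X., and Soltanolkotabi, M. (2015). Phase retrieval via Wirtinger flow. *IEEE Trans. Inf. Theory* 61.
- Chen, P., Jiang, R., and Wang, P. (2025). Error bound analysis for the regularized loss of deep linear neural networks. arXiv:2502.11152.
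- Clarke, F. (1983). *Optimization and Nonsmooth Analysis*. Wiley.
- Cooper, Y. (2021). Global minima of overparameterized neural networks. *SIAM J. Math. Data Sci.* 3.
- Dana, L., Bach, F., and Pillaud-Vivien, L. (2025). Convergence of shallow ReLU networks on weakly interacting data. arXiv:2502.16977.
- Drusvyatskiy, D., Ioffe, A., and Lewis, A. (2016). Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* 26.
- Du, S., Zhai, X., Póczos, B., and Singh, A. (2019). Gradient descent provably optimizes over-parameterized neural networks. *ICLR*.
- Elhishi, A., Roux, C., and d'Aspremont, A. (2026). Sharp worst-case Kurdyka–Łojasiewicz exponents for deep matrix factorization. arXiv:2612.01289.
- Guillemin, V. and Pollack, A. (1974). *Differential Topology*. Prentice-Hall.
- Hardt, M. and Ma, T. (2017). Identity matters in deep learning. *ICLR*.
- Hoffman, A. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.
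- Josz, C. and Ouyang, W. (2026). Computing Kurdyka–Łojasiewicz exponents via composition and symmetry. arXiv:2602.22553.
- Karimi, H., Nutini, J., and Schmidt, M. (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*.
- Laurent, T. and von Brecht, J. (2018). The multilinear structure of ReLU networks. *ICML*.
- Liu, C., Drusvyatskiy, D., Belkin, M., Davis, D., and Ma, Y.-A. (2023). Aiming towards the minimizers: fast convergence of SGD for overparametrized problems. *NeurIPS*.
- Liu, C., Zhu, L., and Belkin, M. (2022). Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Appl. Comput. Harmon. Anal.* 59.
- Milnor, J. (1963). *Morse Theory*. Princeton University Press.
- Ouyang, W., Liu, Y., Pong, T. K., and Wang, H. (2024). Kurdyka–Łojasiewicz exponent via Hadamard parametrization. arXiv:2402.00377.
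- Rebjock, Q. and Boumal, N. (2025). Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. *Math. Program.*
- Safran, I., Yehudai, G., and Shamir, O. (2021). The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks. *COLT*.
- Zhou, Y. and Liang, Y. (2017). Characterization of gradient dominance and regularity conditions for neural networks. arXiv:1710.06910.

# Supplementary Materials

## A Proof of Main Results

We use the following facts about semialgebraic sets (Bochnak et al., 1998).

- **(S1)** A semialgebraic set is a finite disjoint union of smooth semialgebraic manifolds. Its image under a semialgebraic map is semialgebraic and has no larger dimension. A semialgebraic subset of $\mathbb R^n$ with empty interior lies in the zero set of a nonzero polynomial.
- **(S2)** The critical values of a smooth semialgebraic map between such manifolds form a semialgebraic set of smaller dimension than the target.
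- **(S3)** If the projection of a semialgebraic set to $\mathbb R^m$ has an interior point, then it has a smooth semialgebraic section over some open box.

We also need a known consequence of gradient dominance (compare Josz and Ouyang, 2026, Facts 2.5 and 2.6). For a function $\psi$ on a set $P$, define its *slope* by
$$\operatorname{sl}\psi(U)=\limsup_{P\ni U'\to U}\frac{(\psi(U)-\psi(U'))_+}{\|U-U'\|}.$$

**Lemma 3.** *Let $\psi$ be continuous on a closed set $P\ni W^*$, with $\psi(W^*)=0$. Suppose that $0\le\psi\le\lambda(\operatorname{sl}\psi)^2$ on $P$ near $W^*$. Then every $U\in P$ close enough to $W^*$ is within distance $4\sqrt{\lambda\psi(U)}$ of a zero of $\psi$ in $P$.*

Lemmas 1–3 are proved in Section B.

### Proof of Proposition 1

The case $X=0$ is trivial. Otherwise write $X=\tilde XV^\top$, where $V^\top V=I$ and $\tilde X$ has full column rank $s$. Up to an additive constant,
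$$h=\tfrac12\|G-T\|^2,\qquad G(W)=W_l\cdots W_1\tilde X,\qquad T=YV.$$
The polynomial map $G$ has as its image all matrices of rank at most $q=\min\{s,d_1,\dots,d_l\}$. The map $Y\mapsto T$ is an affine surjection, so it suffices to treat generic $T$.

Let $\mathcal D$ be the manifold of matrices of rank exactly $q$. The set $G^{-1}(\mathcal D)$ is open. Let $\mathcal C$ be the set of critical values of $G:G^{-1}(\mathcal D)\to\mathcal D$. By (S2), $\dim\mathcal C<\dim\mathcal D$. On the normal bundle of $\mathcal D$, define $E(Z,\nu)=Z+\nu$. By (S1) and (S2), a generic $T$ has three properties:

1. It has full rank.
2. It is not of the form $E(Z,\nu)$ with $Z\in\mathcal C$.
3. It is a regular value of $E$.

Let $W^*$ be a global minimizer and put $Z^*=G(W^*)$. By property 1 and the Eckart–Young theorem, $Z^*\in\mathcal D$. By minimality, $T-Z^*$ is normal to $\mathcal D$ at $Z^*$. Property 2 then shows that $G$ is a submersion into $\mathcal D$ at $W^*$.

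When $T$ is a regular value of $E$, the critical points of $\|Z-T\|^2$ on $\mathcal D$ have nonsingular Hessian (Milnor, 1963, §6). The Hessian at $Z^*$ is thus positive definite, and so $\ker\nabla^2h(W^*)=\ker DG(W^*)$. This is the tangent space of $G^{-1}(Z^*)$, which is a manifold of global minimizers near $W^*$. ∎

### Proof of Proposition 2

We first verify a classical fact: if $Z=P-I$ has rank $j$, then $P$ is a product of $j$ matrices that each differ from $I$ by rank one.

If $ZP=0$, then $P^2=P$, and the claim follows by diagonalizing $P$. Otherwise $Z$ and $ZP$ are both nonzero, so there are vectors $u,x$ with $u^\top Zx=1$ and $u^\top ZPx\ne0$. Put $B=I+Zxu^\top Z$. Then $\det B=1+u^\top Z^2x=u^\top ZPx\neq0$. The matrix $P-B=Z-Zxu^\top Z$ annihilates both $\ker Z$ and $x$, so it has rank $j-1$. Hence $PB^{-1}-I$ has rank $j-1$, and induction applies.

Let $\rho_k$ be the smallest width in the $k$-th branch, including $d$. The $k$-th unit ranges over all $I+Z$ with $\operatorname{rank}Z\le\rho_k$. The quantity $\operatorname{rank}(P-I)$ is subadditive under products. Together with the fact above, this shows that the product $P(A)$ of all units ranges over exactly the matrices with $\operatorname{rank}(P-I)\le\sum_k\rho_k$.

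The proof of Proposition 1 now applies with $G(A)=(P(A)-I)\tilde X$, $T=YV-\tilde X$ and $q=\min\{s,\sum_k\rho_k\}$. ∎

### Proof of Proposition 3

Let $J(\theta)$ be the Jacobian of $F$. Since $F$ and $R$ have degree at most two, for $e\in\mathbb R^n$ we can write
$$\nabla R(\theta)+J(\theta)^\top e=Q(e)\theta+q(e),\qquad Q(e)=\nabla^2R+\sum_ie_i\nabla^2F_i. \tag{6}$$
Here $Q(e)$ is symmetric, and both $Q$ and $q$ are affine in $e$. Let $N(e)$ be the set of $\theta$ at which (6) vanishes. It is either empty or an affine space parallel to $\ker Q(e)$. A point $\theta$ is critical for $\varphi$ exactly when $\theta\in N(F(\theta)-y)$.

*Step 1: the exceptional targets.* By (S1), partition $\{e:N(e)\ne\emptyset\}$ into finitely many smooth semialgebraic manifolds $\Lambda$, on each of which $Q$ has constant rank. On $\Lambda$ the pseudoinverse $Q(e)^+$ is smooth, and $N(e)=-Q(e)^+q(e)+\ker Q(e)$. Thus
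$$\mathcal B_\Lambda=\{(\theta,e):e\in\Lambda,\ \theta\in N(e)\}$$
is a smooth semialgebraic manifold, and its projection to $\Lambda$ is a submersion. Define
$$\pi:\mathcal B_\Lambda\to\mathbb R^n,\qquad\pi(\theta,e)=F(\theta)-e .$$
By (S1) and (S2), a generic $y$ is a regular value of $\pi$ for every $\Lambda$. We prove the conclusion for every such $y$.

Let $\theta^*$ be critical, and let $\Lambda$ contain $e^*=F(\theta^*)-y$. Write
$$Q=Q(e^*),\quad J=J(\theta^*),\quad T=T_{e^*}\Lambda,\quad\mathcal T=T_{(\theta^*,e^*)}\mathcal B_\Lambda .$$
Differentiating (6) shows that, for any $\theta\in N(e^*)$, every tangent vector $(v,u)$ of $\mathcal B_\Lambda$ at $(\theta,e^*)$ satisfies
$$Qv+J(\theta)^\top u=0. \tag{7}$$
Every $u\in T$ occurs in such a tangent vector, because the projection is a submersion. Since $\pi(\theta^*,e^*)=y$ is a regular value,
$$\{Jv-u:(v,u)\in\mathcal T\}=\mathbb R^n. \tag{8}$$

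*Step 2: the kernel of the Hessian.* The Hessian of $\varphi$ at $\theta^*$ is $H=J^\top J+Q$. Suppose $Hw=0$. For $(v,u)\in\mathcal T$, equation (7) gives
$$\langle Jw,Jv-u\rangle=\langle w,J^\top Jv+Qv\rangle=\langle Hw,v\rangle=0 .$$
By (8), $Jw=0$, and then also $Qw=0$. The reverse inclusion is clear, so
$$\ker H=\ker Q\cap\ker J. \tag{9}$$

*Step 3: a manifold of critical points.* Let $\theta\in N(e^*)$, $w\in\ker Q$ and $u\in T$. Choosing $v$ as in (7), we obtain
$$\langle J(\theta)w,u\rangle=-\langle w,Qv\rangle=0 .$$
Thus $J(\theta)\ker Q\subseteq T^\perp$ at every point of $N(e^*)$. Integrating along segments shows that
$$\Phi(\theta)=F(\theta)-F(\theta^*)$$
maps the affine space $N(e^*)$ into $T^\perp$.

The subspace $\ker Q\times\{0\}$ has codimension $\dim T$ in $\mathcal T$. Hence (8) implies $n\le\dim(J\ker Q)+\dim T$. It follows that $J\ker Q=T^\perp$, so $\Phi:N(e^*)\to T^\perp$ is a submersion at $\theta^*$.

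Therefore $\mathcal M=\Phi^{-1}(0)$ is a smooth manifold near $\theta^*$. Its tangent space at $\theta^*$ is $\ker Q\cap\ker J$, which equals $\ker H$ by (9). Every point of $\mathcal M$ has residual $e^*$ and lies in $N(e^*)$, so it is critical. ∎

### Proof of Proposition 4

For (a), apply Proposition 3 on the affine hull of each of the finitely many cells, and multiply the resulting polynomials.

For (b), put $C=\operatorname{diag}(c)$ and $y=Y^\top$. Positive rescaling of the inputs leaves the cells unchanged. Fix a cell $S$, and let $F=F_S$ be its output map for the inputs $X$, written as a column vector. For the inputs $XC$, the output map is $CF$.

Construct the manifolds $\Lambda$ and $\mathcal B_\Lambda$ for $F$ as in the preceding proof. Expression (6) for $CF$ at the residual $C^{-1}e$ equals the one for $F$ at $e$, so the manifolds $C^{-1}\Lambda$ serve for $CF$. It therefore suffices to show that, for almost every $c$, the vector $y$ is a regular value of
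$$\Pi_c:\mathcal B_\Lambda\to\mathbb R^m,\qquad\Pi_c(\theta,e)=CF(\theta)-C^{-1}e .$$

At a solution of $\Pi_c(\theta,e)=y$, the derivative with respect to $c$ is diagonal, with entries
$$F_s+e_s/c_s^2=2F_s-y_s/c_s .$$
Let $\Gamma_s$ be the semialgebraic set of $c$ for which the $s$-th entry vanishes at some solution. Suppose it has an interior point. By (S3), such solutions $(\theta(c),e(c))$ can be chosen smoothly and semialgebraically on an open box. The point $\theta(c)$ is critical for $\frac12\|CF-y\|^2+R$. The corresponding critical value $v(c)$ is semialgebraic and satisfies
$$\frac{\partial v}{\partial c_s}=(c_sF_s-y_s)F_s=-\frac{y_s^2}{4c_s}.$$
Since $y_s\ne0$, the logarithm would be semialgebraic on an interval, which is false.

Hence $\bigcup_s\Gamma_s$ lies in a closed null set. With $c$ restricted to its complement, $y$ is a regular value of $(\theta,e,c)\mapsto\Pi_c(\theta,e)$. By parametric transversality (Guillemin and Pollack, 1974, §2.3), a regular value of a smooth family is a regular value of almost every member. ∎

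### Proof of Theorem 1

Combine Propositions 1 and 2 with Lemma 1. ∎

### Proof of Theorem 2

A small ball around $W^*$ meets only cells whose closures contain $W^*$. Let $S$ be such a cell, so that $g_S(W^*)=g(W^*)$. If $\nabla g_S(W^*)\ne0$, then $g_S$ satisfies (1) at $W^*$ by continuity. Otherwise it does so by nondegeneracy and Lemma 1.

Taking the smallest radius and the largest constant over these finitely many cells gives
$$|g(W)-g(W^*)|\le\lambda\|\nabla g_S(W)\|^2\qquad(W\in S,\ \|W-W^*\|<\epsilon). \tag{10}$$
By Lemma 2, $\|\nabla g_S(W)\|\le\|\xi\|$ for all $\xi\in\partial g(W)$. This proves (3). Taking $\xi=0$ gives the last assertion. ∎

### Proof of Corollary 1

We follow Łojasiewicz's length argument. An absolutely continuous function has zero derivative almost everywhere on each of its level sets. Applied to the preactivations, this shows that $\dot W(t)$ is parallel to the cell of $W(t)$ for almost every $t$. Since $g$ is locally Lipschitz, Lemma 2 gives $\frac{d}{dt}g(W)=-\|\dot W\|^2$ almost everywhere. For $\mu>0$ this implies boundedness, because $g$ is coercive.

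Let $W^*$ be an accumulation point as $t\to\infty$. Then $\mathcal E(t)=g(W(t))-g(W^*)$ decreases to $0$. If it reaches $0$, the curve is constant afterwards. Otherwise, while the curve lies in the ball of Theorem 2,
$$\dot{\mathcal E}\le-\mathcal E/\lambda,\qquad\|\dot W\|\le-2\sqrt\lambda\,\tfrac{d}{dt}\sqrt{\mathcal E}.$$
Choose $t_0$ with $\|W(t_0)-W^*\|+2\sqrt{\lambda\mathcal E(t_0)}<\epsilon$. The second inequality keeps the curve in the ball for $t\ge t_0$ and gives $\|W(t)-W^*\|\le2\sqrt{\lambda\mathcal E(t)}$. The first gives exponential decay of $\mathcal E$. Finally, $W^*$ is critical because $\int\|\dot W\|^2dt<\infty$ and $\partial g$ has a closed graph. ∎

### Proof of Theorem 3

First let $L=2$. With $\sigma$ the ReLU, the network computes
$$\mathcal N(x)=a_1\sigma(z_1(x))+a_2\sigma(z_2(x)),\qquad z_j(x)=\sum_{i=1}^{14}b_{ji}\sigma(w_i^\top x).$$

*Step 1: the data.* Index the samples by $s\in\{-4,-3,-2\}\cup\{0,1,\dots,40\}$. Call $0,4,\dots,40$ the *peaks*. Let $x_s=c_s(t_s,1)^\top$, where $|c_s-1|<0.01$ and $|t_s-s|<0.01$. Require $|y_s-1|<0.01$ at the 11 peaks and $-0.01<y_s<0$ at the other 33 samples. These conditions define an open set of data. Put
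$$g_0=\tfrac12\sum_{s\text{ not a peak}}y_s^2 .$$

We regard $\mathcal N,z_1,z_2$ as functions of $t$ by evaluating them at $(t,1)^\top$, so that $\mathcal N(x_s)=c_s\mathcal N(t_s)$. Each first-layer neuron switches at no more than one value of $t$, which we call a *knot*. Both $z_j$ are affine between knots. A *gap* is an open interval $(t_s,t_{s+4})$ between consecutive peaks.

*Step 2: the loss is always at least $g_0$.* This is clear if $\mathcal N\ge0$ everywhere or $\mathcal N\le0$ everywhere. Otherwise $a_1a_2<0$, and after rescaling and relabeling, $\mathcal N=\sigma(z_1)-\sigma(z_2)$.

Suppose that the loss is at most $g_0$. Then every residual has absolute value below $0.06$. Hence $\mathcal N(t_s)\ge0.9$ at peaks and $|\mathcal N(t_s)|\le0.1$ at the other samples. At a peak this forces $z_1\ge0.9$ and $z_1-z_2\ge0.9$.

We claim that $z_1\ge0.9$ cannot hold throughout a gap containing at most one knot. Suppose it does. At the three samples inside the gap we then have $z_2>0$, and so $|z_1-z_2|\le0.1$. The middle sample splits the gap into two halves, and $z_1-z_2$ is affine on at least one of them. The sample inside that half is a convex combination of a peak and the middle sample, with weight at least $0.4$ on the peak. There $z_1-z_2\ge0.36-0.06>0.1$, a contradiction.

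In particular, every gap contains a knot, since otherwise $z_1$ would be affine and at least $0.9$ on it.

Now suppose that $(t_s,t_{s+8})$, with $s$ a peak, contains at most two knots. Then each of its two gaps contains exactly one, and $z_1$ is affine between these knots. At one of them, $z_1\ge z_1(t_{s+4})\ge0.9$. Hence $z_1\ge0.9$ throughout the corresponding gap, contrary to the claim.

Each of the five disjoint intervals $(t_s,t_{s+8})$, $s=0,8,\dots,32$, therefore contains at least three knots. This is impossible with 14 neurons.

*Step 3: the curve.* Set $a_1=a_2=1$. Take eleven *main* neurons, namely $\sigma(t+1)$ and $\sigma(t-t_s)$ for $s=0,4,\dots,36$. For $\tau\ge0$, let the other three neurons be
$$u=\sigma(\tau(-t-3.5)),\qquad u'=\sigma(\tau(t+2.5)),\qquad v=\sigma(\tau^2).$$
Define
$$z_1=\tau u+\tau u'-v+(\text{main terms}),\qquad z_2=-u-u'+\tau v+(\text{main terms}).$$
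Choose the main coefficients so that $(z_1,z_2)$ equals $(y_s/c_s,-5)$ at the peaks $0,8,\dots,40$, and $(-5,y_s/c_s)$ at the other peaks. The values of the main neurons at the peaks form an invertible triangular matrix. These coefficients therefore exist and are continuous in $\tau$. This defines $W(\tau)$.

The network fits all peaks exactly. On each gap both $z_j$ are affine, and every interior sample has weight at least $1/5$ on each endpoint. At these samples $z_j\le\frac45(1.03)-1<0$, so the output is zero.

The main neurons vanish at $s=-4,-3,-2$. At $s=-4$ and $s=-2$ we have $0.49\tau\le u+u'\le0.51\tau$, so $z_1,z_2\le0$ for small $\tau$. At $s=-3$ we have $u=u'=0$, $z_1=-\tau^2$ and $z_2=\tau^3$. Thus $\hat g(W(\tau))=g_0+O(\tau^3)$, and $W(0)$ is a global minimizer by Step 2.

*Step 4: the distance to the minimizers.* Suppose that a global minimizer lies within $\tau/100$ of $W(\tau)$, with $\tau>0$ small. Its output weights are positive and its loss is $g_0$. Hence it has $z_1,z_2\le0$ at $s=-4,-3,-2$.

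At the points $(t_s,1)^\top$ for these three samples, its first-layer preactivations differ from those of $W(\tau)$ by less than $0.05\tau$. Among these samples, therefore, the main neurons are inactive, $u$ is positive only at $-4$, and $u'$ is positive only at $-2$. The three coefficients that equal $\tau$ in $W(\tau)$ remain positive.

The inequality $z_1\le0$ now forces $v>0$ at $s=-4$ and $s=-2$. The preactivation of $v$ is affine in $t$, so $v>0$ at $s=-3$ as well. But $v$ is the only active neuron there, which gives $z_2>0$. This contradiction proves the distance bound.

*Step 5: failure of (3).* If $\gamma$ exceeds the slope of $\hat g$ at $U$, then $U$ locally minimizes $\hat g+\gamma\|\cdot-U\|$. By Clarke's sum rule, $\partial\hat g(U)$ then contains a vector of norm at most $\gamma$. Thus (3) would imply the hypothesis of Lemma 3 for $\hat g-g_0$. The lemma would give $\tau/100=O(\tau^{3/2})$, which is false.

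For $L>2$, the last hidden layer has width one, so the output of every network has a single sign and Step 2 is immediate. Set the additional weights to $1$ in Step 3. They remain positive in Step 4, and the rest is unchanged. ∎

### Proof of Theorem 4

By Propositions 1 and 2 and Lemma 1, the global minimizers near a given one form exactly the manifold $\mathcal M$. The second part of Lemma 1 gives (2). ∎

### Proof of Theorem 5

Write $g^*=g(W^*)$. We work in a ball around $W^*$ on which $g\ge g^*$ and (10) holds. It suffices to treat $W$ in one cell $S$ whose closure $P$ contains $W^*$. The plan is to find a nearby minimizer $\bar W$ such that the segment from $\bar W$ to $W$ can be extended to four times its length inside $P$.

*Step 1: two error bounds.* After shrinking the ball, $P$ is described within the affine hull of $S$ by inequalities $\ell_1,\dots,\ell_n\ge0$. Each $\ell_i$ is a multiple of the difference between a preactivation and a breakpoint, vanishes at $W^*$, and is scaled to be 1-Lipschitz. For $I\subseteq\{1,\dots,n\}$, let
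$$P_I=\{U\in P:\ell_i(U)=0\text{ for all }i\in I\}.$$
There is a constant $C>0$ such that, for all $I$:

- **(i)** Every $U\in P_I$ near $W^*$ is within $C\sqrt{g(U)-g^*}$ of a point of $P_I$ where $g=g^*$.
- **(ii)** Every $U\in P$ is within $C\max_{i\in I}\ell_i(U)$ of $P_I$, where the empty maximum is $0$.

For (i), note that $P_I$ is a closed union of cells containing $W^*$. At a point of a cell $S'\subseteq P_I$, the slope of $g|_{P_I}$ is at least $\|\nabla g_{S'}\|$. So (10) and Lemma 3 apply. Statement (ii) is the bound of Hoffman (1952): the distance to a nonempty polyhedron is at most a constant times the largest constraint violation.

Let $M$ bound the Hessian of $g_S$ on the ball, and set
$$C_1=1+2C+C^2\sqrt{2M},\qquad K=3C_1 .$$

*Step 2: choice of a scale.* Let $\delta=\sqrt{g(W)-g^*}$. If $\delta=0$, take $\bar W=W$. Otherwise consider the $n+1$ disjoint intervals $(C\delta K^j,C\delta K^{j+1}]$, $0\le j\le n$. One of them, say $(\kappa,K\kappa]$, contains none of the $n$ numbers $\ell_i(W)$. Put $I=\{i:\ell_i(W)\le\kappa\}$.

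We have $C\delta\le\kappa\le CK^n\delta$. Since $\delta\to0$ as $W\to W^*$, all points constructed below tend to $W^*$.

*Step 3: construction of $\bar W$.* By (i) for $P_\emptyset=P$, there is $W^0\in P$ with $g(W^0)=g^*$ and $\|W-W^0\|\le\kappa$. Then $\ell_i(W^0)\le2\kappa$ for $i\in I$. By (ii), there is $W^1\in P_I$ with $\|W^1-W^0\|\le2C\kappa$.

If $\ell_i(W^0)=0$, then $\ell_i(W)\le\kappa$, so $i\in I$ and $\ell_i(W^1)=0$. Hence $W^0+t(W^1-W^0)\in P$ for small $t$ of either sign. Since $W^0$ is a local minimizer, the derivative of $g_S$ at $W^0$ in this direction vanishes. Therefore
$$g(W^1)-g^*\le\tfrac M2(2C\kappa)^2 .$$
Applying (i) to $W^1\in P_I$ gives $\bar W\in P_I$ with $g(\bar W)=g^*$. It is a local minimizer, and $\Delta=W-\bar W$ satisfies
$$\|\Delta\|\le C_1\kappa\le C_1CK^n\delta. \tag{11}$$
This proves the second inequality in (4).

*Step 4: the inner product.* The point $\bar W+4\Delta=W+3\Delta$ lies in $P$. Indeed, for $i\in I$ the value of $\ell_i$ there is $4\ell_i(W)\ge0$. For $i\notin I$ it exceeds $K\kappa-3C_1\kappa=0$.

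Let $\chi(t)=g_S(\bar W+t\Delta)-g^*$. Then $\chi(0)=0$, $\chi(1)=\delta^2$ and $\chi(4)\ge0$. Every quadratic polynomial $p$ with $p(0)=0$ satisfies $p'(1)=\frac23p(1)+\frac1{12}p(4)$. Since $\chi'''=O(\|\Delta\|^3)$ uniformly on $[0,4]$, Taylor's formula and (11) give
$$\chi'(1)\ge\tfrac23\delta^2-O(\delta^3)\ge\tfrac12\delta^2$$
for $W$ close enough to $W^*$. The vector $\Delta$ is parallel to $S$, so $\chi'(1)=\langle\xi,\Delta\rangle$ by Lemma 2. This proves (4).

*Step 5: zero loss.* As shown in the proof of Lemma 2, $\xi$ is a convex combination of gradients $\nabla g_O(W)$, where the $O$ are open cells whose closures contain $W$. Each $g_O$ is a sum of squares of smooth functions, and $g_O(W)=g(W)$. Hence $\|\xi\|^2\le M'g(W)$ on the ball, for some $M'>0$. If $g^*=0$, then (4) gives
$$\langle\xi,\Delta\rangle\ge\tfrac14g(W)+\tfrac14g(W)\ge\frac{\|\xi\|^2}{4M'}+\beta\|\Delta\|^2 ,$$
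which is (5). ∎

## B Proof of the Auxiliary Lemmas

### Proof of Lemma 1

Let $H=\nabla^2\varphi(\theta^*)$ and $\Delta=\theta-\bar\theta$. The vector $\Delta$ is normal to $\mathcal M$ at $\bar\theta$, and $\bar\theta\to\theta^*$ as $\theta\to\theta^*$. Thus the component of $\Delta$ in $\ker H$ is $o(\|\Delta\|)$. Since $\nabla\varphi(\bar\theta)=0$, we have $\nabla\varphi(\theta)=H\Delta+o(\|\Delta\|)$. Hence, for some $c,C>0$ and all $\theta$ near $\theta^*$,
$$c\|\Delta\|\le\|\nabla\varphi(\theta)\|\le C\|\Delta\| .$$
Also, $\varphi$ is locally constant on $\mathcal M$, so $|\varphi(\theta)-\varphi(\theta^*)|=O(\|\Delta\|^2)$. This proves the first assertion.

At a local minimizer, $H$ is positive semidefinite, so $\langle\nabla\varphi(\theta),\Delta\rangle\ge c'\|\Delta\|^2$ for some $c'>0$. Then (2) holds with $\alpha=c'/(2C^2)$ and $\beta=c'/2$. ∎

### Proof of Lemma 2

The set $\partial g(W)$ is the convex hull of the limits of gradients along sequences that tend to $W$ and avoid any prescribed null set (Clarke, 1983, Theorem 2.5.1). Take the null set to be the union of the cells that are not open. The limits are then the vectors $\nabla g_O(W)$, where $O$ is an open cell whose closure contains $W$.

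Let $\Delta$ be parallel to $S$. For small $|t|$, moving to $W+t\Delta$ fixes every preactivation that is at a breakpoint and keeps the others in their open intervals. So $W+t\Delta$ lies in $S$ and in the closure of $O$, where $g_O=g=g_S$. Differentiating gives $\langle\nabla g_O(W),\Delta\rangle=\langle\nabla g_S(W),\Delta\rangle$. This identity passes to convex combinations. ∎

### Proof of Lemma 3

Fix a closed ball around $W^*$ on which the hypothesis holds. Let $\bar U$ minimize
$$U'\mapsto\sqrt{\psi(U')}+\frac{\|U'-U\|}{4\sqrt\lambda}$$
over the intersection of $P$ with this ball. Comparison with $U'=U$ gives $\|\bar U-U\|\le4\sqrt{\lambda\psi(U)}$. Thus $\bar U$ is interior to the ball when $U$ is close to $W^*$.

By minimality, the slope of $\sqrt\psi$ at $\bar U$ is at most $1/(4\sqrt\lambda)$. If $\psi(\bar U)>0$, the hypothesis makes this slope at least $1/(2\sqrt\lambda)$. Hence $\psi(\bar U)=0$. ∎
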